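\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\HH}{\overline{\mathcal{H}}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\supp}{supp}
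\DeclareMathOperator{\dv}{div}

\title[Fully nonlinear limits in the Wasserstein space]{Fully nonlinear limits of semilinear Hamilton-Jacobi equations in the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider slow-fast mean field control on the torus, where only the drifts are controlled and the exposure of the slow variable to the common noise depends on the fast variable. We assume Lipschitz data, a compact control set, constant nondegenerate idiosyncratic noises and a constant common noise coefficient in the fast equation. We prove that the value functions converge uniformly. The limit is a viscosity solution, and the least viscosity supersolution, of an effective Hamilton-Jacobi equation. The original equations are semilinear, but the effective one can be nonlinear in the second derivative with respect to the measure, and we characterize when this happens. In an explicit example the planner controls nothing but the correlations between the slow variables of the agents. There the effective Hamiltonian is not an average over any finite number of particles, and it distinguishes common from idiosyncratic fast noise.
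\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Let $\e,T>0$ and let $B^0,B^1,B^2$ be independent Brownian motions of dimensions $d_0,d,d$. We consider the controlled system on $\T^d\times\T^d$
\begin{equation}\label{system}
\begin{cases}
dX_t=c(X_t,Y_t,\alpha_t,\mu_t)\,dt+\sqrt2\,\sigma_1dB^1_t+\sqrt2\,\sigma_{0,1}(X_t,Y_t,\mu_t)\,dB^0_t,\\[1mm]
dY_t=\frac1\e f(X_t,Y_t,\alpha_t,\mu_t)\,dt+\sqrt{\frac2\e}\,\sigma_2dB^2_t+\sqrt{\frac2\e}\,\sigma_{0,2}dB^0_t,
\end{cases}
\end{equation}
where $\mu_t$ is the law of $X_t$ given the common noise $B^0$, and $\alpha$ takes values in a compact set $A$. The value function of the planner is
\begin{equation}\label{value}
U^\e(t,m)=\inf_\alpha\E\Big[\int_t^TL(X_u,Y_u,\alpha_u,\mu_u)\,du+\cG(\mu_T)\Big],\qquad (X_t,Y_t)\sim m .
\end{equation}
No volatility is controlled. The Hamilton-Jacobi equation of \eqref{value}, posed on $\cP(\T^{2d})$, is therefore semilinear.

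For constant $\sigma_{0,1}$, Zitridis \cite{Z25} showed that $U^\e(t,m)\to U(t,\pi^1_*m)$, where $\pi^1_*m$ is the $x$-marginal of $m$ and
\begin{equation}\label{semilinear}
-\partial_tU+\int\overline H(x,D_\mu U,\mu)\,d\mu-\int a_1:D_xD_\mu U\,d\mu-\iint\sigma_{0,1}\sigma_{0,1}^\top:D^2_{\mu\mu}U\,d\mu\,d\mu=0 .
\end{equation}
Here and below $a_i=\sigma_i\sigma_i^\top+\sigma_{0,i}\sigma_{0,i}^\top$ for $i=1,2$. The function $\overline H$ comes from the cell problem of a single agent,
\begin{equation}\label{cell}
-a_2:D^2_{yy}v+\sup_{\alpha\in A}\{-c\cdot p-f\cdot D_yv-L\}=\overline H(x,p,\mu),\qquad y\in\T^d .
\end{equation}
Thus the common noise term passes to the limit unchanged. Moreover, \eqref{cell} cannot tell whether the fast noise is common or idiosyncratic. State dependent common noise is left open in \cite[Section 1.3]{Z25}, where the comparison principle for \eqref{semilinear} is named as the main obstacle.

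We ask a question about the form of the limit: \emph{can a planner who steers only the drifts gain control of the common noise as $\e\to0$?} The answer is yes, once $\sigma_{0,1}$ is allowed to depend on $y$. By aligning the fast variables of the agents, the planner makes them respond to $B^0$ together. By spreading them out, the planner turns $B^0$ into idiosyncratic noise. The limit is then an equation of a different type from \eqref{semilinear}.

Several works are related to this question. Uncontrolled systems with common noise coefficients depending on $(x,\mu)$ are homogenized in \cite{Z23}. In a different scaling, Appendix C of that paper formally exhibits an averaged covariance of two fast copies; for stochastic flows, limits described by two-point covariances are classical \cite[Chapter 5]{Ku}. Such limits are linear. Quantitative homogenization of convex Hamilton-Jacobi equations on the Wasserstein space is studied in \cite{DEHZ}. In the two-scale mean field games of \cite{DGT}, the slow volatility does not depend on the fast variable and the common noise disappears in the limit. The uniqueness theorems of \cite{BCE,BEHZ} cover state dependent common noise whose direction is not controlled, and \cite{ZTZ} treats controlled common noise on a space of processes, with a single time scale. In finite dimensions it is known that a controlled fast variable in the slow volatility can produce an operator nonlinear in the Hessian; see \cite{AB,BG} for the general theory. That effect concerns the variance of one agent. The effect studied here concerns correlations between agents, and it persists when no control can change the law of an individual slow path.

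\subsection{Main results}
The effective objects are constructed in Section \ref{sec:eff}, and we describe them briefly. A \emph{policy} $\theta$ is a periodic feedback for the fast variable, which may use the common noise. Freezing $(x,\mu)$ and running $\theta$ gives an averaged drift $\bar c$, cost $\bar L$ and diffusion matrix $\bar a$. It also gives the conditional mean $S(x,\theta,\mu)$ of $\sigma_{0,1}$ given the common noise. We keep $S$ as a random process in the fast time, so that its rows belong to a Hilbert space $\bH$. For continuous functions $\bp=(p(x),Q(x),R(x,x'))$ we set
\begin{equation}\label{Hbar}
\begin{gathered}
\HH(\mu,\bp)=-\inf_{\gamma\in\Gamma(\mu)}\cJ(\gamma,\bp),\\
\cJ(\gamma,\bp)=\int\big(\bar L+\bar c\cdot p+\bar a:Q\big)\,d\gamma+\iint S(x,\theta,\mu)S(x',\theta',\mu)^*:R(x,x')\,d\gamma\,d\gamma .
\end{gathered}
\end{equation}
Here $\Gamma(\mu)$ is the set of measures $\gamma(dx,d\theta)$ that divide the population $\mu$ among finitely many policies. The effective equation is
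\begin{equation}\label{HJ}
\begin{cases}
-\partial_tU+\HH\big(\mu,D_\mu U,D_xD_\mu U,D^2_{\mu\mu}U\big)=0&\text{in }[0,T)\times\cP(\T^d),\\
U(T,\mu)=\cG(\mu).
\end{cases}
\end{equation}
Our hypothesis \textbf{(A)}, stated in Section \ref{sec:ass}, is that the data are Lipschitz, that $\sigma_1,\sigma_2,\sigma_{0,2}$ are constant, and that $\sigma_1,\sigma_2$ are invertible.

\begin{theorem}\label{main}
Assume \textbf{(A)}. As $\e\to0$, $U^\e(t,m)\to U(t,\pi^1_*m)$ uniformly on $[0,T]\times\cP(\T^{2d})$, where $U$ is the value function of the problem \eqref{effSDE}--\eqref{effvalue}, in which the common noise coefficient is $S(x,\theta,\mu)$ and the control is $\theta$. The function $U$ is a continuous viscosity solution of \eqref{HJ}, and it lies below every viscosity supersolution.
\end{theorem}

The second result describes when the limit remains linear in $D^2_{\mu\mu}U$.

\begin{theorem}\label{structure}
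Assume \textbf{(A)}.
\begin{enumerate}
\item[(i)] If $\sigma_{0,1}$ does not depend on $y$, then the equation in \eqref{HJ} is \eqref{semilinear}, with $\sigma_{0,1}(x,\mu)\sigma_{0,1}(x',\mu)^\top$ in the last term.
\item[(ii)] Fix $\mu,p,Q$. The map $R\mapsto\HH(\mu,p,Q,R)$ is affine if and only if $S(x,\theta,\mu)$ is independent of $\theta$ for every $x\in\supp\mu$.
\item[(iii)] Suppose that $\sigma_{0,1}$ is $C^2$ in $y$. Then this map is not affine if, for some $x\in\supp\mu$, $y\in\T^d$, $\alpha,\alpha'\in A$ and some entry $g$ of $\sigma_{0,1}(x,\cdot,\mu)$,
\begin{equation}\label{criterion}
\big(f(x,y,\alpha,\mu)-f(x,y,\alpha',\mu)\big)\cdot Dg(y)\neq0 .
\end{equation}
If, in addition, these differences of $f$ span $\R^d$ at every $(x,y,\mu)$, then $\HH$ is affine in $R$ for all $\mu$ exactly when $\sigma_{0,1}$ does not depend on $y$.
\end{enumerate}
\end{theorem}

The third result is an example. Let $d=1$, $d_0=2$, $A=[-1,1]$ and
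\begin{equation}\label{example}
\begin{gathered}
c=L=0,\qquad f=\alpha,\qquad\sigma_1=1,\qquad\sigma_{0,1}(y)=(\cos2\pi y,\ \sin2\pi y),\\
\sigma_2\ne0,\qquad\sigma_2^2+|\sigma_{0,2}|^2=1 .
\end{gathered}
\end{equation}
For every $\e$ and every control, $X$ is then a Brownian motion with variance $4$ per unit time. The constant in \eqref{cell} is $\overline H=0$.

\begin{theorem}\label{ex}
Consider the data \eqref{example} and let $s_*=\coth(1/4)/(1+4\pi^2)$.
\begin{enumerate}
\item[(i)] If $\sigma_{0,2}=0$, the effective equation is
\begin{equation}\label{explicit}
-\partial_tU-2\int\partial_xD_\mu U\,d\mu-s_*^2\inf_{u}\iint u(x)\cdot u(x')\,D^2_{\mu\mu}U(t,\mu,x,x')\,\mu(dx)\mu(dx')=0,
\end{equation}
where $u$ ranges over the Borel maps from $\T$ to the closed unit disc of $\R^2$.
\item[(ii)] If $\sigma_{0,2}=0$, there are no $N$ and $h$ such that $\HH(\mu,\bp)=\int h(x_1,\dots,x_N;\bp)\,d\mu^{\otimes N}$ for all $(\mu,\bp)$.
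\item[(iii)] The number $\HH(\delta_0,0,0,-1)$ equals $s_*^2$ if $\sigma_{0,2}=0$ and is strictly larger if $\sigma_{0,2}\neq0$, although $a_2=1$ in both cases.
\end{enumerate}
\end{theorem}

\begin{remark}
When $c,f,L$ do not depend on $\mu$, the Hamiltonian of \eqref{semilinear} has the form excluded in (ii), with $N=2$. We also note that the limits of $U^\e$ determine $\HH$ on the derivatives of smooth functions (Remark \ref{intrinsic}). The nonlinearity therefore cannot be removed by describing the limit with another continuous Hamiltonian.
\end{remark}

The proof of Theorem \ref{main} uses neither a corrector nor a comparison principle. On a short time block we replace an arbitrary control by finitely many policies. This bounds $\liminf U^\e$ from below by every classical subsolution of \eqref{HJ}. Running policies in \eqref{system} gives $\limsup U^\e\le U$. Finally, we approximate $U$ by classical subsolutions.

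The use of fast regimes as controls of the limit problem is classical in finite dimensions \cite{BG}. The description of a value function by smooth subsolutions goes back to Fleming and Vermes \cite{FV}. Our construction of subsolutions combines a penalized form of Krylov's shaking of coefficients \cite{Kr}, the integration of particle value functions against $\mu^{\otimes N}$ as in \cite{CGKPR}, and the mollification of empirical measures as in \cite{Dj}; see also \cite{Mu} for the shadowing of particles by a mean field flow.

\subsection{Extensions and Outlook}
Theorem \ref{main} singles out $U$ as the least supersolution of \eqref{HJ}. We do not prove a comparison principle for arbitrary semicontinuous subsolutions, and we do not obtain a rate. We keep $\sigma_{0,2}$ constant so that the conditional law of the fast variable can be studied path by path. A state dependent $\sigma_{0,2}$ would require a version of Lemma \ref{stability} for stochastic Fokker-Planck equations.

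\subsection{Organization of the paper}
Section \ref{sec:ass} fixes the setting. Section \ref{sec:eff} constructs the effective problem and defines solutions of \eqref{HJ}. The three theorems are proved in Section \ref{sec:proof}. The appendix contains the construction of classical subsolutions.

\section{Notation and Assumptions}\label{sec:ass}

\noindent\textbf{Notation.} We write $\bd_1,\bd_2$ for the Wasserstein distances, $\|\cdot\|_{TV}$ for the total variation norm and $M:M'=\operatorname{tr}(MM'^\top)$. Spaces of probability measures carry $\bd_1$. For $\bx\in(\T^d)^N$ let $m_{\bx}=\frac1N\sum_i\delta_{x_i}$, and recall that
\[
r_N:=\sup_{\mu\in\cP(\T^d)}\int\bd_2^2(\mu,m_{\bx})\,\mu^{\otimes N}(d\bx)\longrightarrow0 .
\]
For $r>0$, $k_r$ is a smooth, even, strictly positive probability density on $\T^d$ with $\int|z|^2k_r\le r^2$. Constants $C$ depend only on the data, and further dependence is shown by subscripts.

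As in \cite{Z25}, $\Phi\in C^{1,2,2}$ means that $\partial_t\Phi$ and
\[
\bD\Phi:=\big(D_\mu\Phi,\ D_xD_\mu\Phi,\ D^2_{\mu\mu}\Phi\big)
\]
exist and are continuous, where $D_\mu\Phi=D_x\frac{\delta\Phi}{\delta\mu}$ and $D^2_{\mu\mu}\Phi=D_xD_{x'}\frac{\delta^2\Phi}{\delta\mu^2}$. Let $d_*=d+4$. The norm of $H^{-d_*}(\T^d)$ metrizes $\cP(\T^d)$. The function $\zeta_{\mu_0}(\mu)=\|\mu-\mu_0\|^4_{H^{-d_*}}$ belongs to $C^{1,2,2}$ and satisfies $\bD\zeta_{\mu_0}(\mu_0)=0$, so it can be used to make extrema strict.

\medskip
\noindent\textbf{Assumptions.} By \textbf{(A)} we mean the following conditions.
\begin{enumerate}
\item[(A1)] $A$ is a compact metric space. The functions $c,f,L$ are continuous on $\T^d\times\T^d\times A\times\cP(\T^d)$ and Lipschitz in $(x,y,\mu)$, uniformly in $\alpha$.
\item[(A2)] $\sigma_{0,1}:\T^d\times\T^d\times\cP(\T^d)\to\R^{d\times d_0}$ and $\cG:\cP(\T^d)\to\R$ are Lipschitz.
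\item[(A3)] $\sigma_1,\sigma_2\in\R^{d\times d}$ are constant and invertible, and $\sigma_{0,2}\in\R^{d\times d_0}$ is constant.
\end{enumerate}

We realize \eqref{system} on a product $\Omega^0\times\Omega^1$ of canonical spaces. The first factor carries $B^0$. The second carries $B^1,B^2$, the initial condition and an independent uniform variable. Controls are progressively measurable, and $\E^1$ denotes integration over $\Omega^1$. We use three standard facts.

First, since the volatilities are not controlled, the chattering lemma \cite{EHJ} shows that $U^\e$ is unchanged if controls take values in $\cP(A)$ and $c,f,L$ are extended linearly. We allow such controls from now on.

Second, by the dynamic programming principle \cite{DPT1,DPT2}, for every control and $t\le t'\le T$,
\begin{equation}\label{DPP}
U^\e(t,m)\le\E\Big[\int_t^{t'}L(X_u,Y_u,\alpha_u,\mu_u)\,du+U^\e(t',m_{t'})\Big],
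\end{equation}
where $m_{t'}$ is the law of $(X_{t'},Y_{t'})$ given $B^0$.

Third, for $\Lambda\in\cP(\T^d\times\T^d\times A)$ define, with all coefficients evaluated at $\mu$,
\begin{equation}\label{ell}
\ell(\Lambda,\mu,\bp)=\int(L+c\cdot p+a_1:Q)\,d\Lambda+\iint\sigma_{0,1}(x,y,\mu)\sigma_{0,1}(x',y',\mu)^\top:R(x,x')\,d\Lambda\,d\Lambda .
\end{equation}
Let $\Lambda_u=\E^1[\delta_{X_u}\otimes\delta_{Y_u}\otimes\alpha_u]$. It\^o's formula for conditional laws \cite[Section 4.3]{CD} gives, for $\Phi\in C^{1,2,2}$,
\begin{equation}\label{Ito}
\E\Big[\int_t^TL\,du+\Phi(T,\mu_T)\Big]=\Phi(t,\mu_t)+\E\int_t^T\Big(\partial_t\Phi(u,\mu_u)+\ell\big(\Lambda_u,\mu_u,\bD\Phi(u,\mu_u)\big)\Big)du .
\end{equation}

Finally, the functions $U^\e$ are uniformly bounded. The coefficients do not depend on time, so using the same control with two different horizons gives
\begin{equation}\label{time}
|U^\e(t,m)-U^\e(t',m)|\le C|t-t'|^{1/2}.
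\end{equation}

\section{On the effective problem and its viscosity solutions}\label{sec:eff}

\subsection{The fast dynamics}
Fix a continuous path $\omega$ in $\R^{d_0}$. Let $\rho_s$ be a continuous curve in $\cP(\T^d)$ and let $F_s$ be a measurable family of vector measures with bounded total variations. We call $\rho$ a \emph{flow along $\omega$ with flux $F$} if the images $\tilde\rho_s,\tilde F_s$ under $y\mapsto y-\sqrt2\sigma_{0,2}\omega_s$ satisfy
\[
\partial_s\tilde\rho=\sigma_2\sigma_2^\top:D^2\tilde\rho-\dv\tilde F
\]
in the sense of distributions. For instance, let $dY_s=b_s\,ds+\sqrt2\sigma_2dB_s+\sqrt2\sigma_{0,2}d\omega_s$, with $B$ a Brownian motion and $b$ bounded and adapted. By It\^o's formula, the law of $Y_s$ is a flow with flux $\E[b_s\delta_{Y_s}]$.

\begin{lemma}\label{stability}
There are $C,\beta>0$ such that the following holds for every $\omega$ and every Borel field $b(s,y)$ with $|b|\le\|f\|_\infty$. If $\rho,\rho'$ are flows along $\omega$ on $[s_0,s]$ with fluxes $b\rho$ and $F'$, then
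\begin{equation}\label{stab}
\|\rho_s-\rho'_s\|_{TV}\le Ce^{-\beta(s-s_0)}+C\sup_{[s_0,s]}\|F'-b\rho'\|_{TV}.
\end{equation}
Moreover, there is exactly one flow $\rho$ with flux $b\rho$ defined for all $s\in\R$.
\end{lemma}

\begin{proof}
After the translation we may take $\omega=0$. The difference $u=\rho'-\rho$ has zero mass and flux $bu+E$, where $E=F'-b\rho'$. The heat semigroup $P_s$ of $\sigma_2\sigma_2^\top:D^2$ satisfies $\|P_s\dv F\|_{TV}\le Cs^{-1/2}\|F\|_{TV}$. By Duhamel's formula and the singular Gronwall lemma, a solution with zero initial datum has norm at most $C\sup\|E\|_{TV}$ during one unit of time.

In particular, for $E=0$ the solution is unique, and is given by the transition kernel of the diffusion with drift $b$. By Aronson's lower bound \cite{Ar}, the density of this kernel after one unit of time is at least some $c_0\in(0,1)$ depending only on $\sigma_2$ and $\|f\|_\infty$. The kernel thus contracts measures of zero mass by the factor $1-c_0$. Hence
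\[
\|u_{s+1}\|_{TV}\le(1-c_0)\|u_s\|_{TV}+C\sup\|E\|_{TV},
\]
and iteration gives \eqref{stab}. By \eqref{stab} with $E=0$, flows started at $s_0$ converge as $s_0\to-\infty$, and the limit is the only flow defined on $\R$.
\end{proof}

Now let $\omega$ be a two-sided Brownian motion with $\omega_0=0$, and let $(\tau_K\omega)_s=\omega_{s+K}-\omega_K$. A measurable process $h(s,\omega)$ has \emph{period} $K\in\mathbb N^*$ if $h(s+K,\omega)=h(s,\tau_K\omega)$. Its mean
\[
\bM[h]=\frac1K\int_0^K\E\,h(s,\cdot)\,ds
\]
does not depend on the choice of period. We let $\bH$ be the completion of the bounded periodic $\R^{d_0}$-valued processes for the norm $\bM[|h|^2]^{1/2}$. This is a separable Hilbert space.

\begin{definition}
A \emph{policy} is a measurable map $\theta(s,\omega,y)\in\cP(A)$ with some period $K$ such that
\begin{itemize}
\item for $s\in[0,K)$ it depends on $\omega$ only through $\omega|_{[0,s]}$;
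\item it is Lipschitz in $y$ for $\|\cdot\|_{TV}$, uniformly in $(s,\omega)$.
\end{itemize}
A \emph{split} of $\mu$ is a finite sum $\gamma=\sum_j\mu^j\otimes\delta_{\theta_j}$, where the $\theta_j$ are policies, $\mu^j\ge0$ and $\sum_j\mu^j=\mu$. The convex set of splits of $\mu$ is denoted by $\Gamma(\mu)$.
\end{definition}

Any multiple of $K$ can replace $K$ in this definition. No uniform bound is imposed on the periods or on the Lipschitz constants.

Let $\rho^{x,\theta,\mu}_s$ be the flow on $\R$ given by Lemma \ref{stability} for $b(s,y)=f(x,y,\theta(s,\omega,y),\mu)$. By uniqueness it has the same periods as $\theta$. We set
\[
\fm_s^{x,\theta,\mu}(dy,d\alpha)=\rho_s^{x,\theta,\mu}(dy)\,\theta(s,\omega,y)(d\alpha).
\]
For $g\in C^2(\T^d)$ and $s\ge0$ we have
\begin{equation}\label{SPDE}
d\int g\,d\rho_s=\int(a_2:D^2g+f\cdot Dg)\,d\fm_s\,ds+\sqrt2\Big(\int Dg\,d\rho_s\Big)\cdot\sigma_{0,2}\,d\omega_s .
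\end{equation}
For Fourier modes this is It\^o's product rule, and the general case follows by density.

\subsection{The effective coefficients}
As functions of $(x,\theta,\mu)$, define
\[
\bar c=\bM\!\int c\,d\fm_s,\qquad\bar L=\bM\!\int L\,d\fm_s,\qquad\bar a=\bM\!\int a_1\,d\rho_s,\qquad S_s=\int\sigma_{0,1}\,d\rho_s .
\]
We identify the matrix valued process $S$ with the operator $\bH\to\R^d$, $h\mapsto\bM[Sh]$, so that $SS'^*=\bM[SS'^\top]$. This gives a meaning to \eqref{Hbar}. Equivalently,
\begin{equation}\label{Jmean}
\cJ(\gamma,\bp)=\bM\big[\ell(\Lambda^\gamma_s,\mu,\bp)\big],\qquad\Lambda_s^\gamma=\int\delta_x\otimes\fm_s^{x,\theta,\mu}\,\gamma(dx,d\theta).
\end{equation}
Jensen's inequality gives
\begin{equation}\label{elliptic}
\bar a-SS^*\ge\sigma_1\sigma_1^\top>0,
\end{equation}
and we put $\bar\sigma=(\bar a-SS^*)^{1/2}$.

\begin{lemma}\label{Lip}
The coefficients $\bar c,\bar L,\bar a,S,\bar\sigma$ are bounded and Lipschitz in $(x,\mu)$, uniformly in $\theta$. The function $\HH$ is continuous, with the uniform norm on $\bp$.
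\end{lemma}

\begin{proof}
Letting $s_0\to-\infty$ in \eqref{stab} gives, for all $s$, $\omega$ and $\theta$,
\begin{equation}\label{mLip}
\|\fm_s^{x,\theta,\mu}-\fm_s^{x',\theta,\mu'}\|_{TV}\le C\big(|x-x'|+\bd_1(\mu,\mu')\big).
\end{equation}
This proves the claim for $\bar c,\bar L,\bar a,S$. For $\bar\sigma$, use \eqref{elliptic} and the Lipschitz continuity of the square root on uniformly positive matrices. An optimal coupling of $\mu$ and $\mu'$ carries a split of $\mu$ to a split of $\mu'$ with the same policies. The resulting change in $\cJ$ tends to zero with $\bd_1(\mu,\mu')$, uniformly over splits. Since $\cJ$ is also uniformly Lipschitz in $\bp$, the function $\HH$ is continuous.
\end{proof}

The effective control problem is posed on a product $\Omega^0\times\Omega^1$ of filtered spaces. The first factor carries a cylindrical Wiener process $W$ on $\bH$. The second carries a $d$-dimensional Brownian motion $B$ and the initial condition. Both filtrations may contain additional randomness. An adapted process is \emph{simple} if it takes finitely many values and is constant on the intervals of a deterministic finite partition. For a simple policy valued process $\theta_u$, consider
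\begin{equation}\label{effSDE}
dX_u=\bar c(X_u,\theta_u,\mu_u)\,du+\sqrt2\,\bar\sigma(X_u,\theta_u,\mu_u)\,dB_u+\sqrt2\,S(X_u,\theta_u,\mu_u)\,dW_u,\qquad\mu_u=\E^1[\delta_{X_u}].
\end{equation}
By Lemma \ref{Lip} and the usual fixed point argument, this equation has a unique strong solution. We define
\begin{equation}\label{effvalue}
U(t,\mu)=\inf\E\Big[\int_t^T\bar L(X_u,\theta_u,\mu_u)\,du+\cG(\mu_T)\Big],\qquad X_t\sim\mu,
\end{equation}
where the infimum runs over all such spaces and simple controls.

\subsection{Notions of solution}

\begin{definition}\label{visc}
An upper (resp.\ lower) semicontinuous function $V:[0,T]\times\cP(\T^d)\to\R$ is a \emph{viscosity subsolution} (resp.\ \emph{supersolution}) of \eqref{HJ} if $V(T,\cdot)\le\cG$ (resp.\ $\ge$) and
\[
-\partial_t\psi+\HH(\mu,\bD\psi)\le0\qquad(\text{resp. }\ge0)
\]
at every local maximum (resp.\ minimum) point $(t,\mu)$ of $V-\psi$ with $t<T$ and $\psi\in C^{1,2,2}$. A \emph{viscosity solution} has both properties. A \emph{classical subsolution} is a function $\Phi\in C^{1,2,2}$ such that $\Phi(T,\cdot)\le\cG$ and
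\begin{equation}\label{classical}
\partial_t\Phi(t,\mu)+\cJ(\gamma,\bD\Phi(t,\mu))\ge0\qquad\text{for all }t,\ \mu\text{ and }\gamma\in\Gamma(\mu).
\end{equation}
\end{definition}

\begin{lemma}\label{consistent}
A classical subsolution $\Phi$ is a viscosity subsolution and lies below every viscosity supersolution.
\end{lemma}

\begin{proof}
Suppose that $\chi=\Phi-\psi$ has a local maximum at $(t,\mu)$ with $t<T$, and let $\gamma\in\Gamma(\mu)$. Then $\partial_t\chi\le0$. Variations toward Dirac masses show that $\frac{\delta\chi}{\delta\mu}(t,\mu,\cdot)$ is maximal on $\supp\mu$. Hence $D_\mu\chi=0$ and $D_xD_\mu\chi\le0$ on $\supp\mu$.

Let $(X,\theta)\sim\gamma$ and $e\in\bH$. Along the law of $X+hS(X,\theta,\mu)e$, the second derivative of $\chi(t,\cdot)$ at $h=0$ is nonpositive. Summing over an orthonormal basis of $\bH$ gives
\[
\int SS^*:D_xD_\mu\chi\,d\gamma+\iint SS'^*:D^2_{\mu\mu}\chi\,d\gamma\,d\gamma\le0 .
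\]
Together with \eqref{elliptic}, this yields $\partial_t\psi+\cJ(\gamma,\bD\psi)\ge\partial_t\Phi+\cJ(\gamma,\bD\Phi)\ge0$.

If $V$ is a supersolution and $\delta>0$, then $V-\Phi+\delta(T-t)$ attains its minimum. By Definition \ref{visc} this can only happen at $t=T$. Letting $\delta\to0$ gives $V\ge\Phi$.
\end{proof}

The next statement concerns the effective problem alone. It is proved in Appendix \ref{app}.

\begin{proposition}\label{duality}
For every $\delta>0$ there is a classical subsolution $\Phi$ with $\Phi\ge U-\delta$ on $[0,T]\times\cP(\T^d)$.
\end{proposition}

\section{Proof of the main results}\label{sec:proof}

\subsection{Formal calculation}
This subsection is only a motivation. If we take $\Phi=U$ in \eqref{Ito} and freeze the slow variables, the planner has to minimize the long time average of $\ell(\Lambda_s,\mu,\bD U)$. When $\sigma_{0,1}$ does not depend on $y$, the double integral in \eqref{ell} is fixed and the remaining term is linear in $\Lambda$. The agents can then be optimized separately, which leads to \eqref{cell} and to the corrector of \cite{Z25}, linear in the law of the fast variable. In general the cost is quadratic in $\Lambda$, with a kernel $D^2_{\mu\mu}U$ that has no sign. The cell problem is then a nonconvex mean field control problem. Random fluctuations of $\Lambda_s$ also contribute to its cost, and this is how $\sigma_{0,2}$ enters separately from $a_2$.

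\subsection{Proof of Theorem \ref{main}}
We first prove the two bounds on $U^\e$.

\begin{proposition}\label{lower}
If $\Phi$ is a classical subsolution, then
\[
\liminf_{\e\to0}\,\inf_{t,m}\big(U^\e(t,m)-\Phi(t,\pi^1_*m)\big)\ge0 .
\]
\end{proposition}

\begin{proof}
The function $\Psi(u,\mu,\Lambda)=\partial_t\Phi(u,\mu)+\ell(\Lambda,\mu,\bD\Phi(u,\mu))$ is continuous on a compact metric space. Let $\varpi$ be a concave modulus of continuity for it. Fix a control, $K\in\mathbb N^*$, $r>0$ and a block $[u,u+\e K]\subset[t,T]$, with $\e K\le1$.

\smallskip
\noindent\textit{Step 1.} (from the control to a split)
We condition on $B^0$ up to time $u$, so that $\mu_u$ is fixed. Put $\omega_s=\e^{-1/2}(B^0_{u+\e s}-B^0_u)$ for $s\in[0,K]$, and extend it independently to a two-sided Brownian motion. Partition $\T^d$ into finitely many Borel sets $C_j$ of diameter at most $r$, and pick $x_j\in C_j$. Let $q_j=\mu_u(C_j)$, and discard the indices with $q_j=0$. Write $\E^1_j$ for $\E^1$ conditioned on $\{X_u\in C_j\}$, and set
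\[
\Delta_j=\E^1_j\sup_{s\le K}|X_{u+\e s}-X_u|,\qquad\Delta=\sum_jq_j\Delta_j .
\]
Then $\bd_1(\mu_{u+\e s},\mu_u)\le\Delta$ and $\E\Delta\le C\sqrt{\e K}$. For $s\in[0,K)$ define
\[
\hat\rho^j_s(y)=\E^1_j\big[k_r(y-Y_{u+\e s})\big],\qquad\theta_j(s,\omega,y)=\frac{\E^1_j\big[k_r(y-Y_{u+\e s})\,\alpha_{u+\e s}\big]}{\hat\rho^j_s(y)} .
\]
Since $k_r$ is smooth and positive, $\theta_j$ is Lipschitz in $y$. Its extension with period $K$ is a policy, and $\gamma=\sum_j\mu_u|_{C_j}\otimes\delta_{\theta_j}$ is a split of $\mu_u$.

\smallskip
\noindent\textit{Step 2.} (comparison of the fast laws)
Convolution commutes with the equation defining flows. So $\hat\rho^j$ is a flow along $\omega$, with flux
\[
F^j_s(y)=\E^1_j\big[k_r(y-Y_{u+\e s})f(X_{u+\e s},Y_{u+\e s},\alpha_{u+\e s},\mu_{u+\e s})\big].
\]
For $b_j(s,y)=f(x_j,y,\theta_j(s,\omega,y),\mu_u)$, linearity in the control gives
\[
b_j\hat\rho^j_s(y)=\E^1_j\big[k_r(y-Y_{u+\e s})f(x_j,y,\alpha_{u+\e s},\mu_u)\big].
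\]
Hence $\|F^j_s-b_j\hat\rho^j_s\|_{TV}\le C(r+\Delta_j+\Delta)$, and Lemma \ref{stability} yields
\[
\big\|\hat\rho^j_s\theta_j-\fm_s^{x_j,\theta_j,\mu_u}\big\|_{TV}\le C\big(e^{-\beta s}+r+\Delta_j+\Delta\big).
\]
The measure $\sum_jq_j\,\delta_{x_j}\otimes\hat\rho^j_s\theta_j$ is within $\bd_1$-distance $2r+\Delta$ of $\Lambda_{u+\e s}$. Using \eqref{mLip} to replace $x_j$ by $x\in C_j$, we obtain
\[
\bd_1(\Lambda_{u+\e s},\Lambda^\gamma_s)\le C\big(e^{-\beta s}+r+\Delta\big).
\]

\smallskip
\noindent\textit{Step 3.} (summation over the blocks)
By \eqref{Jmean} and \eqref{classical}, $\bM[\Psi(u,\mu_u,\Lambda^\gamma_s)]\ge0$. Step 2 and Jensen's inequality give
\[
\frac1{\e K}\,\E\int_u^{u+\e K}\Psi(u',\mu_{u'},\Lambda_{u'})\,du'\ge-\varpi\big(C(K^{-1}+r+\sqrt{\e K})\big).
\]
The right-hand side is deterministic, so the conditioning can be removed. Divide $[t,T]$ into such blocks and a remainder of length less than $\e K$. By \eqref{Ito} and $\Phi(T,\cdot)\le\cG$,
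\[
U^\e(t,m)\ge\Phi(t,\pi^1_*m)-T\varpi\big(C(K^{-1}+r+\sqrt{\e K})\big)-\e K\|\Psi\|_\infty .
\]
We let $\e\to0$, and then $r\to0$ and $K\to\infty$.
\end{proof}

For the other bound, set
\[
U^+(t,\mu)=\limsup_{\e\to0,\ \pi^1_*m\to\mu}U^\e(t,m).
\]
This function is bounded and upper semicontinuous in $\mu$, and $U^+(T,\cdot)=\cG$.

\begin{proposition}\label{upper}
We have $U^+\le U$.
\end{proposition}

\begin{proof}
Let $t<t'\le T$ and $\gamma\in\Gamma(\mu)$. Let $(\hat X,\hat\mu)$ solve \eqref{effSDE} with a control $\theta$ that is constant in time, where $(\hat X_t,\theta)$ is defined on $\Omega^1$ and has law $\gamma$. We claim that
\begin{equation}\label{subDPP}
U^+(t,\mu)\le\E\Big[\int_t^{t'}\bar L(\hat X_u,\theta,\hat\mu_u)\,du+U^+(t',\hat\mu_{t'})\Big].
\end{equation}
The claim implies the proposition. Indeed, on each interval of constancy of a simple control, and given the past on $\Omega^0$, the solution of \eqref{effSDE} is of this form. Applying \eqref{subDPP} on successive intervals bounds $U^+(t,\mu)$ by the cost of the control.

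\smallskip
\noindent\textit{Step 1.} (the controls)
Take a sequence $\e\to0$ and measures $m^\e$ with $\pi^1_*m^\e\to\mu$ and $U^\e(t,m^\e)\to U^+(t,\mu)$. Using an optimal coupling and the uniform variable on $\Omega^1$, choose a random policy $\theta$ among those of $\gamma$ so that the law of $(X_t,\theta)$ tends to $\gamma$. In \eqref{system} use the feedback
\[
\alpha_u=\theta\big((u-t)/\e,\ \omega,\ Y_u\big),\qquad\omega_s=\e^{-1/2}(B^0_{t+\e s}-B^0_t).
\]
The closed loop system has Lipschitz coefficients, so this defines an admissible control. Denote its conditional law by $\mu^\e_u$. Let $(\theta^i,X^i,Y^i,\alpha^i)_{i\ge1}$ be copies built on independent copies of $\Omega^1$, with the same $B^0$.

\smallskip
\noindent\textit{Step 2.} (averaging)
Fix $N$ and $\varphi\in C^\infty((\T^d)^N)$. The drift of $\varphi(X^1,\dots,X^N)$ is
\[
g=\sum_i\big(c^i\cdot D_i\varphi+a_1^i:D^2_{ii}\varphi\big)+\sum_{i\ne j}\sigma_{0,1}^i\sigma_{0,1}^{j\top}:D^2_{ij}\varphi,
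\]
where superscripts indicate the copy. Let $\bar g$ be the same expression with $\bar c^i$, $\bar a^i$ and $S^iS^{j*}$, the effective coefficients of copy $i$ being evaluated at $(X^i,\theta^i,\mu^\e)$.

Choose a common period $K=K_\e$ of the policies of $\gamma$ such that $K\to\infty$ and $\e K\to0$. Consider a block starting at $u=t+l\e K$, with $l$ an integer. Let $\mathcal F_u$ be the past of all copies and of $B^0$. On $[0,K]$, the path $\omega'=\tau_{lK}\omega$ is independent of $\mathcal F_u$, and we extend it independently to $\R$. On the block, copy $i$ uses the feedback $\theta^i(s,\omega',\cdot)$.

Given $\mathcal F_u$ and $B^0$, the copies are independent, and the law $\rho^i_s$ of $Y^i_{u+\e s}$ is a flow along $\omega'$. Its flux differs from $f(X^i_u,\cdot,\theta^i,\mu^\e_u)\rho^i_s$ by at most $C\Delta^i$ in total variation, where
\[
\Delta^i=\E\Big[\sup_{s\le K}\big(|X^i_{u+\e s}-X^i_u|+\bd_1(\mu^\e_{u+\e s},\mu^\e_u)\big)\,\Big|\,\mathcal F_u,B^0\Big],\qquad\E[\Delta^i\,|\,\mathcal F_u]\le C\sqrt{\e K}.
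\]
By Lemma \ref{stability}, $\rho^i_s$ is within $C(e^{-\beta s}+\Delta^i)$ of $\rho_s^{X^i_u,\theta^i,\mu^\e_u}$. Conditional independence lets us multiply these approximations in the terms with $i\neq j$. Averaging over $s$ and $\omega'$ gives
\begin{equation}\label{averaging}
\Big|\E\Big[\int_u^{u+\e K}(g-\bar g)\,du'\,\Big|\,\mathcal F_u\Big]\Big|\le C_\varphi\,\e K\big(K^{-1}+\sqrt{\e K}\big).
\end{equation}
The same estimate holds with $L^i-\bar L^i$ in place of $g-\bar g$.

\smallskip
\noindent\textit{Step 3.} (identification of the limit)
We use a particle argument in the spirit of \cite{KX}. Since
\[
\E\,\bd_1^4(\mu^\e_u,\mu^\e_{u'})\le\E|X^i_u-X^i_{u'}|^4\le C|u-u'|^2,
\]
a subsequence of $((\theta^i,X^i)_{i\ge1},\mu^\e)$ converges in law on path space. We denote the limit by $((\theta^i,X^i)_{i\ge1},\mu_\cdot)$. In the limit, the pairs $(X^i_t,\theta^i)$ are independent with law $\gamma$, and
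\begin{equation}\label{LLN}
\E\,\bd_1^2\big(\mu_u,m_{(X^1_u,\dots,X^N_u)}\big)\le r_N .
\end{equation}
By \eqref{averaging} and Lemma \ref{Lip}, $\varphi(X^1,\dots,X^N)-\int\bar g$ is a martingale in the filtration of the limit process. Therefore the processes $X^i-\int\bar c^i$, lifted to $\R^d$, are martingales with brackets $2\int(\delta_{ij}\bar\sigma^i\bar\sigma^i+S^iS^{j*})$. The martingale representation theorem \cite[Theorem 8.2]{DZ} provides independent Wiener processes $\hat B^1,\dots,\hat B^N,W$ on an extension of the space such that
\[
dX^i=\bar c^i\,du+\sqrt2\,\bar\sigma^id\hat B^i+\sqrt2\,S^idW,\qquad i\le N .
\]
Let $\hat X^i$ solve \eqref{effSDE} with data $(X^i_t,\theta^i,\hat B^i,W)$. Given $W$, these processes are independent and have the same marginals $\hat\mu_u$, so they satisfy the analogue of \eqref{LLN}. With $D_u=\frac1N\sum_i\E|X^i_u-\hat X^i_u|^2$, we get
\[
\E\,\bd_1^2(\mu_u,\hat\mu_u)\le3D_u+6r_N,\qquad D_u\le C\int_t^u\big(D_{u'}+\E\,\bd_1^2(\mu_{u'},\hat\mu_{u'})\big)\,du' .
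\]
By Gronwall's lemma both quantities are at most $Cr_N$. The laws of $(\theta^i,X^i_u,\mu_u)$ and of $(\theta^i,\hat X^i_u,\hat\mu_u)$ depend neither on $i$ nor on $N$. They are therefore equal.

\smallskip
\noindent\textit{Step 4.} (conclusion)
Apply \eqref{DPP} to the controls of Step 1. By Steps 2 and 3, the expected running cost converges to the one in \eqref{subDPP}, and $\mu^\e_{t'}\to\hat\mu_{t'}$ in law. Skorokhod's representation and Fatou's lemma give $\limsup\E\,U^\e(t',m^\e_{t'})\le\E\,U^+(t',\hat\mu_{t'})$. This proves \eqref{subDPP}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Propositions \ref{lower} and \ref{upper} show that
\begin{equation}\label{below}
\Phi\le U^+\le U\qquad\text{for every classical subsolution }\Phi .
\end{equation}
By Proposition \ref{duality}, $U$ is then a uniform limit of classical subsolutions. In particular it is continuous, and Proposition \ref{lower} gives $U^\e(t,m)\ge U(t,\pi^1_*m)-o(1)$ uniformly. The opposite uniform bound follows from $U^+\le U$, the estimate \eqref{time} and compactness.

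By Lemma \ref{consistent}, $U$ lies below every supersolution. It is a subsolution by the usual stability argument, since the state space is compact and $\HH$ is continuous.

To show that $U$ is a supersolution, we carry out the bump construction of Perron's method \cite{Is} within the class of smooth functions. Suppose that $U-\psi$ has a local minimum, equal to $0$, at $z_0=(t_0,\mu_0)$ with $t_0<T$, and that $-\partial_t\psi+\HH(\mu,\bD\psi)<0$ at $z_0$. Subtracting $|t-t_0|^2+\zeta_{\mu_0}$ from $\psi$ makes the minimum strict. We can then find a closed ball $O\subset[0,T)\times\cP(\T^d)$ about $z_0$ on which the strict inequality persists, and $\delta>0$ such that $U\ge\psi+5\delta$ on the part of $O$ outside the ball of half the radius.

Take a classical subsolution with $U-\delta\le\Phi\le U$, and a smooth convex function $\chi$ with $\chi(s)=s_+$ for $|s|\ge\delta$. Define
\[
\tilde\Phi=\Phi+\chi(\psi+2\delta-\Phi)\ \text{ in }O,\qquad\tilde\Phi=\Phi\ \text{ elsewhere}.
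\]
Outside the smaller ball $\tilde\Phi=\Phi$, so $\tilde\Phi\in C^{1,2,2}$. In $O$, for every split $\gamma$,
\begin{align*}
\partial_t\tilde\Phi+\cJ(\gamma,\bD\tilde\Phi)={}&(1-\chi')\big(\partial_t\Phi+\cJ(\gamma,\bD\Phi)\big)+\chi'\big(\partial_t\psi+\cJ(\gamma,\bD\psi)\big)\\
&+\chi''\,\Big|\int S^*D_\mu(\psi-\Phi)\,d\gamma\Big|_{\bH}^2\ \ge\ 0 .
\end{align*}
So $\tilde\Phi$ is a classical subsolution. But $\tilde\Phi(z_0)=U(z_0)+2\delta$, which contradicts \eqref{below}.
\end{proof}

\begin{remark}\label{intrinsic}
If $\cG\in C^{1,2,2}$, then
\[
\lim_{h\to0^+}\frac{\cG(\mu_0)-U(T-h,\mu_0)}h=\HH(\mu_0,\bD\cG(\mu_0))=:H_0 .
\]
Indeed, for $\delta>0$ the functions $\cG\pm\zeta_{\mu_0}-(T-t)(H_0\mp\delta)$ are strict super- and subsolutions near $\mu_0$. They bound $U$ at $t=T$, and also away from $\mu_0$ when $T-t$ is small. Using them as test functions, we see that they bound $U$ for all $t$ near $T$. This argument applies to any equation with a continuous Hamiltonian that $U$ solves in the viscosity sense. If such an equation describes the limit for all smooth $\cG$, its Hamiltonian must therefore agree with $\HH$ at every $(\mu,\bD\cG(\mu))$.
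\end{remark}

\subsection{Proof of Theorem \ref{structure}}

\begin{proof}
(i) Here $S=\sigma_{0,1}(x,\mu)$ and $\bar a=a_1(x,\mu)$. By Lemma \ref{Lip} and the use of fine partitions of $\T^d$, it suffices to show that
\[
\sup_\theta\{-\bar c(x,\theta,\mu)\cdot p-\bar L(x,\theta,\mu)\}=\overline H(x,p,\mu).
\]
Let $v\in C^2(\T^d)$ solve \eqref{cell}; such a solution exists for Lipschitz data \cite{AL}. By \eqref{SPDE} and periodicity, $\bM\int(a_2:D^2v+f\cdot Dv)\,d\fm_s=0$. Hence
\[
-\bar c\cdot p-\bar L=\bM\!\int\big(-a_2:D^2v-c\cdot p-f\cdot Dv-L\big)\,d\fm_s\le\overline H(x,p,\mu).
\]
Equality is approached by the policies $\theta(y)=\sum_l\chi_l(y)\delta_{\alpha_l}$, where $(\chi_l)$ is a fine smooth partition of unity and $\alpha_l$ attains the supremum in \eqref{cell} at a point of $\supp\chi_l$.

\smallskip
(ii) If $S$ does not depend on $\theta$ on $\supp\mu$, then the double integral in \eqref{Hbar} does not depend on $\gamma$, and $\HH$ is affine in $R$.

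Conversely, let $\phi\in C^\infty(\T^d)$, $R_\phi(x,x')=D\phi(x)D\phi(x')^\top$ and $e(\gamma)=\int S^*D\phi\,d\gamma\in\bH$. Note that $(0,0,R_\phi)$ is the value at $\mu$ of $\bD$ applied to $\nu\mapsto\frac12(\int\phi\,d(\nu-\mu))^2$. For $h\in\R$,
\[
\HH(\mu,p,Q,hR_\phi)=\sup_{\gamma\in\Gamma(\mu)}\big\{-\cJ(\gamma,p,Q,0)-h|e(\gamma)|_\bH^2\big\}.
\]
The first term in the supremum is bounded. So the asymptotic slopes as $h\to+\infty$ and $h\to-\infty$ are $-\inf|e|^2$ and $-\sup|e|^2$. If $\HH$ is affine in $R$, then $|e|$ is constant on the convex set $\Gamma(\mu)$. Since $e$ is affine and $\bH$ is a Hilbert space, $e$ itself is constant.

Compare $\mu\otimes\delta_\theta$ with the split that uses $\theta'$ on a ball $O$ and $\theta$ elsewhere. This gives
\[
\int_O\big(S(x,\theta,\mu)-S(x,\theta',\mu)\big)^*D\phi(x)\,\mu(dx)=0 .
\]
Divide by $\mu(O)$ and shrink $O$ to a point $x\in\supp\mu$. As $D\phi(x)$ is arbitrary, $S(x,\theta,\mu)=S(x,\theta',\mu)$.

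\smallskip
(iii) Fix $x,\mu$ as in the statement. We may assume that the quantity in \eqref{criterion} is positive on the support of a nonzero smooth function $\chi:\T^d\to[0,1]$. For a policy that does not depend on $\omega$, \eqref{SPDE} shows that $\E\rho_s$ is a time periodic solution of the Fokker-Planck equation with diffusion matrix $a_2$. For $\theta=\delta_{\alpha'}$ it is therefore the invariant measure $\varrho$, which has a positive density.

Let $P^\sharp_h$ be the Markov semigroup with diffusion matrix $a_2$ and feedback $\theta^\sharp=\chi\delta_\alpha+(1-\chi)\delta_{\alpha'}$. Then
\[
\frac d{dh}\Big|_{h=0}\int P^\sharp_hg\,d\varrho=\int\chi\,\big(f(\cdot,\alpha)-f(\cdot,\alpha')\big)\cdot Dg\,d\varrho>0,
\]
so $\int P_h^\sharp g\,d\varrho>\int g\,d\varrho$ for some $h\in(0,1)$. Let $\theta'$ have period $K$, and equal $\theta$ on $[0,K-1)$ and $\theta^\sharp$ on $[K-1,K)$. By ergodicity, its flow satisfies $\E\rho'_{K-1}\to\varrho$ as $K\to\infty$. For large $K$ we thus have $\E\int g\,d\rho'_s>\E\int g\,d\rho_s$ for all $s$ near $K-1+h$. Hence $S(x,\theta',\mu)\ne S(x,\theta,\mu)$, and (ii) applies.

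For the last assertion, suppose that $\sigma_{0,1}(x,\cdot,\mu)$ is not constant. This persists after a small perturbation of $\mu$ that puts $x$ in its support. The spanning condition then gives \eqref{criterion}. The converse is (i).
\end{proof}

\subsection{Proof of Theorem \ref{ex}}

\begin{proof}
Here $\bar c=\bar L=0$ and $\bar a=2$. The process $S_s=(S^{(1)}_s,S^{(2)}_s)$ is the integral of $(\cos2\pi y,\sin2\pi y)$ against $\rho_s$, and depends only on $\theta$. We identify $\T$ with $[-\frac12,\frac12)$. The operator $\partial_{yy}-\operatorname{sgn}(y)\partial_y$ has invariant density proportional to $e^{-|y|}$, and
\[
\frac{\int_0^{1/2}\cos(2\pi y)e^{-y}dy}{\int_0^{1/2}e^{-y}dy}=\frac{1+e^{-1/2}}{(1+4\pi^2)(1-e^{-1/2})}=s_* .
\]
Choose odd Lipschitz functions $b_n:\T\to[-1,1]$ converging to $-\operatorname{sgn}$ in $L^1$, and consider the policies $\theta_n=\frac{1+b_n}2\delta_1+\frac{1-b_n}2\delta_{-1}$. Since $a_2=1$, the corresponding measure $\E\rho_s$ has density proportional to $\exp\int_0^yb_n$. Therefore
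\begin{equation}\label{meanS}
\E\,S_s(\theta_n)=(s_n,0),\qquad s_n\to s_* .
\end{equation}

(i) Let $\sigma_{0,2}=0$. We first show that $|S_s(\theta)|\le s_*$ for all $\theta$, $s$ and $\omega$. Let $w$ solve $\partial_sw=w_{yy}-w_y$ on $(0,\frac12)$, with Neumann conditions and $w(0,y)=\cos2\pi y$. The derivative $w_y$ solves the same equation with zero Dirichlet data and a nonpositive initial datum. Hence $w_y\le0$. The even periodic extension of $w$ is thus a $C^{1,2}$ solution of
\[
\partial_sw=w_{yy}-\operatorname{sgn}(y)w_y=w_{yy}+|w_y| ,
\]
and $w(s,\cdot)\to s_*$ uniformly as $s\to\infty$. Since every policy has drift at most $1$ in absolute value, $s'\mapsto\int w(s-s',\cdot)\,d\rho_{s'}$ is nonincreasing on $(-\infty,s]$. This gives $S^{(1)}_s\le s_*$. Translations in $y$ rotate $S$, so $|S_s|\le s_*$.

For a split $\gamma=\sum_j\mu^j\otimes\delta_{\theta_j}$ put
\[
u_{s,\omega}(x)=\frac1{s_*}\sum_j\frac{d\mu^j}{d\mu}(x)\,S_s(\theta_j).
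\]
Then $|u_{s,\omega}|\le1$, and the double integral in \eqref{Hbar} equals $s_*^2\,\bM\iint u_{s,\omega}(x)\cdot u_{s,\omega}(x')R\,d\mu\,d\mu$. This is at least $s_*^2$ times the infimum over $u$.

Conversely, $S(\theta_n)=(s_n,0)$ is now deterministic, and translates of $\theta_n$ realize every point of the circle of radius $s_n$. Every Borel map into the unit disc is a uniform limit of convex combinations of finitely many unit vectors with Borel weights. These weights define splits, so the infimum over $u$ is approached. This proves \eqref{explicit}.

\smallskip
(ii) Let $\mu_q=(1-q)\delta_0+q\delta_{1/2}$. Take a smooth symmetric $R$ with $R(0,0)=1$, $R(0,\frac12)=-1$ and $R(\frac12,\frac12)=0$. By (i),
\[
\HH(\mu_q,0,0,R)=-s_*^2\min_{|v_1|\le1-q,\ |v_2|\le q}\big(|v_1|^2-2v_1\cdot v_2\big)=s_*^2\big(q^2-(2q-1)_+^2\big).
\]
This is not a polynomial in $q\in[0,1]$, whereas $\int h\,d\mu_q^{\otimes N}$ is one.

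\smallskip
(iii) For $\sigma_{0,2}=0$ the value $s_*^2$ follows from (i). Let $\sigma_{0,2}\neq0$ and $S=S(\theta_n)$. By \eqref{SPDE},
\[
dS^{(2)}_s=O(1)\,ds+2\sqrt2\,\pi\,S^{(1)}_s\,\sigma_{0,2}\,d\omega_s,
\]
uniformly in $n$. By It\^o's isometry and \eqref{meanS},
\[
\big\|S^{(2)}_{s+h}-S^{(2)}_s\big\|_{L^2}\ge2\sqrt2\,\pi|\sigma_{0,2}|\,s_n\sqrt h-Ch\ge c_1>0
\]
for a fixed small $h$, all $s\ge0$ and all large $n$. Averaging in $s$ gives $\bM[(S^{(2)})^2]\ge c_1^2/4$. Consequently
\[
\HH(\delta_0,0,0,-1)\ge\bM[|S|^2]\ge s_n^2+c_1^2/4,
\]
and we let $n\to\infty$.
\end{proof}

\appendix

\section{Technical proofs}\label{app}

We prove Proposition \ref{duality}. The only properties of the coefficients that we use are Lemma \ref{Lip} and \eqref{elliptic}.

\begin{proof}[Proof of Proposition \ref{duality}]
Fix $N\ge2$ and $\kappa,\eta\in(0,1)$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $N\to\infty$ for fixed $\eta$, uniformly in all other choices.

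\smallskip
\noindent\textit{Step 1.} (a penalized particle problem)
An \emph{action} is a tuple $\fa=((\xi^i,\theta^i)_{i\le N},\nu)$, with $\xi^i\in\T^d$, policies $\theta^i$ and $\nu\in\cP(\T^d)$. In this appendix, a superscript $i$ on a coefficient means evaluation at $(\xi^i,\theta^i,\nu)$. Let $\hat B^1,\dots,\hat B^N,W$ be independent Wiener processes. For a simple action process adapted to their increments after time $t$, put
\[
dP^i_u=\bar c^i\,du+\sqrt2\,\bar\sigma^id\hat B^i_u+\sqrt2\,S^idW_u,\qquad P_t=\bx .
\]
Thus the controller chooses where the coefficients are evaluated. This freedom is penalized by
\[
\Pi(\bx,\fa)=\frac1N\sum_i|x_i-\xi^i|^2+\bd_1^2(m_\bx,\nu).
\]
For all $t\le T$, including negative $t$, let
\[
V(t,\bx)=\inf_\fa\E\Big[\int_t^T\Big(\frac1N\sum_i\bar L^i+\frac1\kappa\Pi(P_u,\fa_u)\Big)du+\cG(m_{P_T})\Big].
\]
In Steps 3--5 we show that, for all $t\in[0,T]$, $\mu$ and $\bx$,
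\begin{equation}\label{UV}
U(t,\mu)\le V(t,\bx)+C\big(\kappa+\eta+\bd_2(\mu,m_\bx)\big)+o(1).
\end{equation}

\smallskip
\noindent\textit{Step 2.} (construction of $\Phi$, assuming \eqref{UV})
The increments of $P$ do not depend on $\bx$, so $V$ is Lipschitz in $\bx$. As in \eqref{time}, it is H\"older continuous in $t$. Use a constant action $\fa$ on $[t,t+h]$, and then nearly optimal controls chosen according to a fine finite partition of $(\T^d)^N$. This gives
\begin{equation}\label{VDPP}
V(t,\bx)\le\E\Big[\int_t^{t+h}\Big(\frac1N\sum_i\bar L^i+\frac1\kappa\Pi(P_u,\fa)\Big)du+V(t+h,P_{t+h})\Big].
\end{equation}
Let $\varphi(t,\bx)=\int V(t-s,\bx-\mathbf z)\chi(s,\mathbf z)\,ds\,d\mathbf z$, where $\chi$ is a smooth probability density with compact support in $\{0<s<r,\ \max_i|z_i|<r\}$. Write \eqref{VDPP} at $(t-s,\bx-\mathbf z)$ for the action with $\xi^i=x_i$, $\nu=\mu$ and arbitrary policies $\theta^i$. Integrate against $\chi$, divide by $h$ and let $h\to0$. It\^o's formula gives, at $(t,\bx)$,
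\[
\partial_t\varphi+\sum_i\Big(\frac{\bar L^i}N+\bar c^i\cdot D_i\varphi+\bar a^i:D^2_{ii}\varphi\Big)+\sum_{i\neq j}S^iS^{j*}:D^2_{ij}\varphi\ge-\frac{3r^2+2\bd_1^2(m_\bx,\mu)}\kappa .
\]
Let $\Phi_0(t,\mu)=\int\varphi(t,\cdot)\,d\mu^{\otimes N}$, which belongs to $C^{1,2,2}$. For $\gamma\in\Gamma(\mu)$, integrate the last inequality in $(x_i,\theta^i)_i$ against $\gamma^{\otimes N}$. The result is
\[
\partial_t\Phi_0+\cJ(\gamma,\bD\Phi_0)\ge-(3r^2+2r_N)/\kappa .
\]
Moreover, by the terminal condition for $V$ and by \eqref{UV},
\begin{gather*}
\Phi_0(T,\cdot)\le\cG+C\sqrt{r_N}+\|\varphi-V\|_\infty,\\
\Phi_0\ge U-C(\kappa+\eta+\sqrt{r_N})-o(1)-\|\varphi-V\|_\infty .
\end{gather*}
Given $\delta'>0$, choose first $\kappa,\eta$ small, then $N$ large and finally $r$ small, so that each of the three errors is at most $\delta'$. Then $\Phi=\Phi_0-\delta'(1+T-t)$ is a classical subsolution, and $\Phi\ge U-(2+T)\delta'$.

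\smallskip
\noindent\textit{Step 3.} (a population that follows the particles)
To prove \eqref{UV}, fix a simple action process and take its probability space as $\Omega^0$. Let
\[
n_u=m_{P_u}*k_\eta,\qquad w_i(u,z)=\frac{k_\eta(z-P^i_u)}{Nn_u(z)} .
\]
Then $\sum_iw_i=1$. Since $n_u\ge\min k_\eta>0$, for each integer $l$ we have
\begin{equation}\label{weights}
\sum_i\|w_i(u,\cdot)\|_{C^l}\le C_{\eta,l},\qquad\text{independently of }N .
\end{equation}
Take a time grid that contains $t$ and the switching times of the action process. Its mesh is at most $h\le1/N$, where $h$ will be chosen depending only on $N$ and $\eta$. On $\Omega^1$ take a $\bd_2$-optimal coupling $(X_t,Z_t)$ of $\mu$ and $n_t$, a Brownian motion $B$ and independent uniform variables.

At each grid time $u$, draw an index $I\in\{1,\dots,N\}$ with probabilities $w_i(u,Z_u)$, and keep it until the next grid time. Let
\[
dZ_u=\bar c^I\,du+\sqrt2\,\bar\sigma^IdB_u+\sqrt2\,S^IdW_u .
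\]
The process $\theta^I$ is a simple control. Let $(X_u,\mu_u)$ be the corresponding solution of \eqref{effSDE}. Finally, set $\lambda^i_u=\E^1[\mathbf 1_{\{I=i\}}\delta_{Z_u}]$ and $\lambda_u=\sum_i\lambda^i_u$.

\smallskip
\noindent\textit{Step 4.} (an energy estimate)
We claim that
\begin{equation}\label{shadow}
\sup_u\E\,\bd_1^2(\lambda_u,n_u)=o(1).
\end{equation}
Let $\mathcal L_i=\bar a^i:D^2-\bar c^i\cdot D$, whose coefficients do not depend on $z$. By It\^o's formula,
\begin{align*}
d\lambda&=\sum_i\mathcal L_i\lambda^i\,du-\sqrt2\sum_iD\lambda^i\cdot S^idW,\\
dn&=\sum_i\mathcal L_i(w_in)\,du-\sqrt2\sum_iD(w_in)\cdot S^idW-\frac{\sqrt2}N\sum_iDk_\eta(\cdot-P^i)\cdot\bar\sigma^id\hat B^i .
\end{align*}
The defect
\[
e_i=\lambda^i-w_i\lambda=\E^1\big[(\mathbf 1_{\{I=i\}}-w_i(u,Z_u))\,\delta_{Z_u}\big]
\]
vanishes at the grid times. The map $z\mapsto\delta_z$ is Lipschitz into $H^{1-d_*}$, and $Z,P$ have bounded coefficients. Subtracting the value at the last grid time therefore gives $\E\|e_i\|^2_{H^{1-d_*}}\le C_{N,\eta}h$.

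Let $J=(1-\Delta)^{-d_*/2}$ and $v=J(\lambda-n)\in H^2$. We write
\[
J(\lambda^i-w_in)=w_iv+g_i,\qquad g_i=[J,w_i](\lambda-n)+Je_i .
\]
The commutator $[J,w_i]$ has order $-d_*-1$. It maps $H^{-d_*}$ to $H^1$ with norm at most $C\|w_i\|_{C^l}$, for some $l=l(d)$. With $\|\cdot\|$ the $L^2$ norm, \eqref{weights} then gives
\[
\mathcal E:=\sum_i\big(\|vDw_i+Dg_i\|+\|w_iv+g_i\|\big)\le C_\eta\|v\|+C\sum_i\|e_i\|_{H^{1-d_*}} .
\]
It\^o's formula for $\|v\|^2$ and an integration by parts yield
\begin{align*}
\frac d{du}\E\|v\|^2\le{}&\E\int\Big(-2\sum_i\bar a^iDv\cdot D(w_iv+g_i)+2\sum_i(\bar c^i\cdot Dv)(w_iv+g_i)\\
&\hspace{3cm}+2\Big|\sum_iS^{i*}D(w_iv+g_i)\Big|_\bH^2\Big)dz+\frac{C_\eta}N .
\end{align*}
By convexity, $|\sum_iw_iS^{i*}Dv|_\bH^2\le\sum_iw_iS^iS^{i*}Dv\cdot Dv$. Hence, by \eqref{elliptic} and Young's inequality,
\[
\frac d{du}\E\|v\|^2\le\E\Big[-2\|\sigma_1^\top Dv\|^2+C\|Dv\|\mathcal E+C\mathcal E^2\Big]+\frac{C_\eta}N\le C_\eta\E\|v\|^2+C_{N,\eta}h+\frac{C_\eta}N .
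\]
Choose $h$ so that $C_{N,\eta}h\le1/N$. Since $v_t=0$, Gronwall's lemma gives $\E\|\lambda_u-n_u\|^2_{H^{-d_*}}\le C_\eta/N$. This implies \eqref{shadow}, because the two distances metrize the same compact space.

\smallskip
\noindent\textit{Step 5.} (comparison of the costs)
Let $\psi_i(z)$ be functions, random on $\Omega^0$, that are bounded by $C$ and $C$-Lipschitz. At a grid time, \eqref{weights} gives
\[
\E^1[\psi_I(Z_u)]=\int\sum_iw_i\psi_i\,d\lambda_u=\frac1N\sum_i(k_\eta*\psi_i)(P^i_u)+O\big(C_\eta\bd_1(\lambda_u,n_u)\big).
\]
Apply this with $\psi_i=\bar L^i$ and with $\psi_i=|\cdot-\xi^i|^2$. Between grid times, $I$ and the action are constant, while $Z$ and each $P^i$ move by $O(\sqrt h)$ in $L^2$. With $\Pi_u=\Pi(P_u,\fa_u)$, we deduce from \eqref{shadow} that, for all $u$,
\begin{equation}\label{costs}
\E\,\bar L^I=\E\,\frac1N\sum_i\bar L^i+o(1),\qquad\E|Z_u-\xi^I_u|^2\le2\eta^2+2\E\Pi_u+o(1).
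\end{equation}
We also have
\begin{equation}\label{laws}
\bd_1(\mu_u,m_{P_u})\le\E^1|X_u-Z_u|+\bd_1(\lambda_u,n_u)+\eta .
\end{equation}
Let $D_u=\E|X_u-Z_u|^2$, computed with lifts to $\R^d$ that realize the distance at time $t$. Then $D_t\le(\bd_2(\mu,m_\bx)+\eta)^2$. By \eqref{shadow}, \eqref{costs} and \eqref{laws},
\[
E_u:=\E\big[|X_u-\xi^I_u|^2+\bd_1^2(\mu_u,\nu_u)\big]\le C\big(D_u+\E\Pi_u+\eta^2\big)+o(1).
\]
The processes $X$ and $Z$ use the same policy and the same noises. So Lemma \ref{Lip} gives $D_u\le2D_t+C\int_t^uE_{u'}\,du'$, with $C$ independent of $N$ and $\eta$. Put $\mathcal Q=\E\int_t^T\Pi_u\,du$. By Gronwall's lemma,
\[
\sup_uD_u+\int_t^TE_u\,du\le C\big(\bd_2^2(\mu,m_\bx)+\eta^2+\mathcal Q\big)+o(1).
\]
Using \eqref{costs}, \eqref{laws} and the Lipschitz continuity of $\bar L$ and $\cG$, we conclude that
\[
U(t,\mu)\le\E\Big[\int_t^T\frac1N\sum_i\bar L^i\,du+\cG(m_{P_T})\Big]+C\big(\bd_2(\mu,m_\bx)+\eta+\sqrt{\mathcal Q}\big)+o(1).
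\]
Finally, $C\sqrt{\mathcal Q}\le\mathcal Q/\kappa+C^2\kappa$. Taking the infimum over the action processes gives \eqref{UV}.
\end{proof}

\end{document}
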